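# A sharp comparison of complexity in linear and dictionary-based models with analytic units

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ units with $q$ inner parameters each has $(q+1)n$ adjustable parameters, while a linear model with $n$ terms has only $n$. We determine what the additional parameters are worth when the units depend on them analytically. Errors are worst-case errors on the variation ball of the dictionary, in an arbitrary Banach space. Suppose that $q\ge3$ and that the Kolmogorov widths decay distinctly more slowly than is possible with $q-1$ parameters. Then, on the logarithmic scale of errors, $n$ units with at most exponentially large output weights are exactly as accurate as the best linear space of dimension $(q+1+o(1))n$. Under weaker assumptions on the widths we find the optimal factors, which form the sequence $2,4,5,6,\dots$. The results apply to Gaussian and inverse multiquadric kernels and to perceptrons with the usual smooth activations. For Gaussians in $d$ variables, the ratio of the logarithms of the two errors tends to $\min\{2^{d-1},d+1\}^{1/d}$.

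*Keywords:* Variable-basis approximation; Kolmogorov width; Model complexity; Analytic computational units; Cubature formulas

## 1. Introduction

A *linear model* fixes $n$ functions in advance and adjusts only their coefficients. A *variable-basis model*, such as a one-hidden-layer network, also selects the $n$ functions from a dictionary $G$ by adjusting their inner parameters. This makes optimization much harder, so one wants to know how many terms it saves.

Barron (1993) proposed measuring the saving against the best of all linear models. Kůrková and Sanguineti (2002) and Gnecco, Kůrková, and Sanguineti (2011) developed this program for the unit ball in $G$-variation. They compared its Kolmogorov width $d_n$ with its worst-case error $\delta_n$ in approximation by $n$ units. The latter paper combines spectral lower bounds on $d_n$ with upper bounds of Maurey–Jones–Barron type and of Makovoz (1996), and obtains $\delta_n<d_n$ for certain dictionaries and ranges of $n$.

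Later results give gains that are powers of $n$. Siegel and Xu (2024) proved a gain of order $\sqrt n$ for powers of the rectifier. In Hilbert spaces, Li and Siegel (2024) bounded $\delta_n$ by a multiple of the $n$-th dyadic entropy number of the ball. They also bounded $d_n$ by $C\sqrt n$ times this number, so their estimate cannot certify a gain of larger order than $\sqrt n$.

For analytic units with bounded inner parameters, including Gaussians and logistic perceptrons, both errors decay faster than any power. A factor $\sqrt n$ is then of lower order, and the main quantity is the constant factor in the number of terms. Such factors are classical in one variable. Gaussian quadrature doubles the degree of exactness, and free poles double the exponent in rational approximation along a subsequence, as conjectured by Gonchar and proved by Parfenov (1986) and Prokhorov (1993). For univariate Gaussian mixtures, Ma, Wu, and Yang (2024) found the necessary number of components up to a constant factor. We know of no published result identifying the factor for a general class of multivariate dictionaries.

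We prove such a result. Let
$$\kappa_r:=\min\{2^{r-1},\,r+1\},\qquad\text{so that}\quad(\kappa_1,\kappa_2,\kappa_3,\kappa_4,\dots)=(1,2,4,5,\dots).$$
For every analytic dictionary with $\log(1/d_n)=O(n^\gamma)$ for some $\gamma<1/(r-1)$, we show that
$$\delta_n\le d_{\lfloor cn\rfloor}^{\,1-o(1)}\qquad\text{for every }0<c<\kappa_r .$$
Neither $\kappa_r$ nor the threshold $1/(r-1)$ can be increased. When $r\ge3$ is the number of inner parameters, the factor $r+1$ is optimal for each such dictionary separately, provided that output weights grow at most exponentially. Thus each inner parameter is worth one dimension of an optimal linear model.

The difficulty is that nothing is known about the optimal linear space. We therefore prove a cubature theorem, with control of the weights, for an *arbitrary* space of trigonometric polynomials. Its main ingredient is that every sufficiently large such space has a point where many partial derivatives are quantitatively independent. These derivatives are then imitated by small clusters of nodes.

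Section 2 fixes the notation. Sections 3 and 4 contain the upper and lower bounds, and Section 5 combines them. Section 6 treats kernel models and perceptrons, and Section 7 discusses the scope of the results.

## 2. Worst-case errors and analytic dictionaries

Let $\mathcal X$ be a real Banach space and $G\subset\mathcal X$ a compact set. The unit ball in $G$-variation is $B_G:=\operatorname{cl}\operatorname{conv}(G\cup-G)$, and
$$\operatorname{span}_nG:=\Big\{\sum_{i=1}^nw_ig_i\ \Big|\ w_i\in\mathbb R,\ g_i\in G\Big\}.$$
With the *deviation* $\delta(F,A):=\sup_{f\in F}\inf_{g\in A}\|f-g\|$, we put
$$d_n:=\inf_{\dim\mathcal X_n\le n}\delta(B_G,\mathcal X_n)=\inf_{\dim\mathcal X_n\le n}\delta(G,\mathcal X_n),\qquad \delta_n:=\delta(B_G,\operatorname{span}_nG).$$
We write $\delta_n^*$ for the last deviation when only combinations with $\sum|w_i|\le e^n$ are admitted. Thus $\delta_n\le\delta_n^*$.

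Let $\mathbb T^q=\mathbb R^q/2\pi\mathbb Z^q$, with Lebesgue measure normalized to one. Let $\mathcal T_K$ be the space of real trigonometric polynomials of degree at most $K$ in each variable. For $f\in\mathcal T_K$, the inequalities of Nikolskii and Bernstein give
$$\|f\|_\infty\le(2K+1)^{q/2}\|f\|_2,\qquad\|\partial^\alpha f\|_\infty\le K^{|\alpha|}\|f\|_\infty.\tag{1}$$
Orthogonality and singular values in $\mathcal T_K$ refer to $\|\cdot\|_2$. The Euclidean norm of a real vector is denoted by $|\cdot|$. For a multi-index, $|\alpha|$ is the sum of its entries.

We call $G$ an *analytic dictionary with $q$ parameters* if $G=\Phi(\mathbb T^q)$ and there are $\mathcal X$-valued trigonometric polynomials $\Phi_K$, of degree at most $K$ in each variable, such that
$$\sup_y\|\Phi(y)-\Phi_K(y)\|\le C_0e^{-c_0K}\qquad(K\ge1)\tag{2}$$
for some $C_0,c_0>0$.

For example, let $\Omega\subset\mathbb R^d$ and $Y\subset\mathbb R^q$ be compact boxes, and let $\phi$ be real-analytic near $\Omega\times Y$. Then $\{\phi(\cdot,y)\mid y\in Y\}$ is such a dictionary in every $\mathcal L^p(\Omega)$. To see this, substitute $y_j=a_j+b_j\cos\theta_j$ and truncate the Fourier series.

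By (2), $d_n\le C_0e^{-c_0K}$ whenever $(2K+1)^q\le n$. Hence, for some $c_1>0$ and all large $n$,
$$\log(1/d_n)\ge c_1n^{1/q}.\tag{3}$$
For an integer $r\ge2$, we consider the condition
$$\log(1/d_n)=O(n^\gamma)\quad\text{for some }\gamma<\frac1{r-1}.\tag{$H_r$}$$
By (3), it excludes analytic dictionaries with $r-1$ parameters. In particular, it implies $r\le q$.

## 3. Upper bounds on variable-basis errors

### 3.1. Clusters of nodes

For a finite set $A\subset\mathbb N_0^r$, consider the moment map
$$\mathcal M_A:\big(\mathbb R\times(0,\infty)^r\big)^n\to\mathbb R^A,\qquad(c_i,z_i)_{i\le n}\mapsto\Big(\sum_ic_iz_i^\alpha\Big)_{\alpha\in A}.$$
A *regular zero* is a zero at which the derivative is surjective. Let $\rho(A)$ be the least $n$ for which one exists. The function $\rho$ is monotone under inclusion. It is also translation invariant, as the substitution $c_i\mapsto c_iz_i^\beta$ shows.

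Let $P_A$ be the span of the monomials $z^\alpha$, $\alpha\in A$. Call a finite set $Z\subset(0,\infty)^r$ *good for $A$* if

(a) there are nonzero numbers $c_z$, $z\in Z$, with $\sum_zc_zp(z)=0$ for all $p\in P_A$;

(b) no nonzero $p\in P_A$ vanishes on $Z$ together with its gradient.

In this case $\rho(A)\le\operatorname{card}Z$. Indeed, (a) provides a zero of $\mathcal M_A$. A vector orthogonal to the range of the derivative there is the coefficient vector of a polynomial with $p(z)=0$ and $c_z\nabla p(z)=0$ on $Z$, so it vanishes by (b). This is Terracini's classical argument.

The next lemma uses a degeneration in the spirit of Viro's patchworking and of Draisma (2008).

**Lemma 1.** *Let $h$ be an integer and $1\le j\le r$. Put $A_1=\{\alpha\in A\mid\alpha_j\le h\}$ and $A_2=A\setminus A_1$. Then $\rho(A)\le\rho(A_1)+\rho(A_2)$.*

**Proof.** Let $\theta_1,\theta_2$ range over configurations of $\rho(A_1)$ and $\rho(A_2)$ weighted nodes. Write $\mathcal M_\alpha$ for the $\alpha$-th moment and put $e(\alpha)=|2\alpha_j-2h-1|\ge1$. Define
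$$F_t(\theta_1,\theta_2)_\alpha=\begin{cases}\mathcal M_\alpha(\theta_1)+t^{e(\alpha)}\mathcal M_\alpha(\theta_2),&\alpha\in A_1,\\ t^{e(\alpha)}\mathcal M_\alpha(\theta_1)+\mathcal M_\alpha(\theta_2),&\alpha\in A_2.\end{cases}$$
The map $F_0$ has a regular zero. By the implicit function theorem, so does $F_t$ for small $t>0$.

In $\theta_1$, multiply the $j$-th coordinates of the nodes by $t$ and the weights by $t^{-h-1/2}$. In $\theta_2$, use the reciprocal factors. The $\alpha$-th moment of the union is then $t^{-e(\alpha)/2}F_t(\theta_1,\theta_2)_\alpha$. Thus $F_t$ and $\mathcal M_A$ differ by invertible scalings of the source and the target. □

**Lemma 2.** *Let $r\ge3$, $m\ge1$, and $A_r=\{0,\dots,2m-2\}^3\times\prod_{j=4}^r\{0,\dots,j\}$. Then*
$$\rho(A_r)\le\Big(\frac{2m}{2m-1}\Big)^3\,\frac{\operatorname{card}A_r}{r+1}.$$

**Proof.** Put $\Gamma_r=\{1,\dots,2m\}^3\times\prod_{j=4}^r\{1,\dots,j+1\}$. No nonzero element of $P_{A_r}$ vanishes on $\Gamma_r$. It suffices to partition $\Gamma_r$ into $r+1$ good sets, which we do by induction.

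Let $r=3$, $T_0=\{1,\dots,m\}$, and $T_1=\{m+1,\dots,2m\}$. The four antipodal pairs in $\{0,1\}^3$ give a partition of $\Gamma_3$ into the sets
$$Z_e=(T_{e_1}\times T_{e_2}\times T_{e_3})\cup(T_{1-e_1}\times T_{1-e_2}\times T_{1-e_3}).$$
Split the finite difference of order $2m-1$ on $T_0\cup T_1$ as $\Lambda_0-\Lambda_1$, where $\Lambda_i$ uses the nodes in $T_i$. All its weights are nonzero, and $\Lambda_0=\Lambda_1$ on polynomials of degree at most $2m-2$. So $\bigotimes_j\Lambda_{e_j}-\bigotimes_j\Lambda_{1-e_j}$ gives (a).

Every vertex of $\{0,1\}^3$ is within Hamming distance one of $e$ or of its antipode. Hence every point of $\Gamma_3$ lies on an axis-parallel line containing $m$ points of $Z_e$. A polynomial as in (b) has $m$ double zeros on this line and so vanishes on it. Thus it vanishes on $\Gamma_3$ and is zero. (Perfect codes were used in this way by Catalisano, Geramita, and Gimigliano, 2002.)

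Now let $r\ge4$, and let $Z_1,\dots,Z_r$ be good sets partitioning $\Gamma_{r-1}$. For each of the $r+1$ cyclic shifts $\tau$ of $\{1,\dots,r+1\}$, put
$$Z^\tau=\bigcup_{i=1}^rZ_i\times\{\tau(i)\}.$$
These sets partition $\Gamma_r$, and (a) holds slice by slice.

A polynomial $p\in P_{A_r}$ vanishing with its gradient on $Z^\tau$ vanishes on the $r$ hyperplanes $z_r=\tau(i)$. Therefore
$$p=p_1(z_1,\dots,z_{r-1})\prod_{i\le r}(z_r-\tau(i)),\qquad p_1\in P_{A_{r-1}}.$$
Since $\partial_rp=0$ on $Z^\tau$, the polynomial $p_1$ vanishes on $\bigcup Z_i=\Gamma_{r-1}$. So $p=0$. □

**Proposition 1.** *Let $r\ge2$ and $\eta>0$. There exist $M\ge1$, $n_0$, and $C$ with*
$$n_0\le(\kappa_r^{-1}+\eta)\,s,\qquad s:=\binom{M+r}{r},$$
*such that the following holds. For all $a=(a_\alpha)_{|\alpha|\le M}\in[-1,1]^s$ and $0<h\le1$, there are weights $w_i$ and nodes $x_i\in\mathbb R^r$, $i\le n_0$, depending continuously on $a$, with $\sum|w_i|\le Ch^{-M}$ and*
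$$\Big|\sum_iw_if(x_i)-\sum_{|\alpha|\le M}a_\alpha\partial^\alpha f(0)\Big|\le Ch\max_{|\alpha|=M+1}\|\partial^\alpha f\|_\infty$$
*for every smooth $f$ on $\mathbb R^r$.*

**Proof.** Let $\Sigma_M=\{\alpha\in\mathbb N_0^r\mid|\alpha|\le M\}$. We first show that $\limsup_{M\to\infty}\rho(\Sigma_M)/s\le1/\kappa_r$.

For $r\ge3$, tile $\mathbb N_0^r$ by translates of $A_r$. The set $\Sigma_M$ meets $(1+o(1))s/\operatorname{card}A_r$ tiles. Cut it along their faces using Lemma 1, apply Lemma 2 to each piece, and then let $m\to\infty$.

For $r=2$, the grid $\{1,\dots,m\}^2$ with $m=\lceil(M+3)/2\rceil$ is good for $\Sigma_M$. Each monomial of degree at most $2m-3$ has an exponent at most $m-2$, so the product of two differences of order $m-1$ gives (a). A polynomial as in (b) has $m$ double zeros on each of the $2m$ grid lines. It therefore vanishes on all of them, and is zero because $M<2m$. Finally, $m^2\sim s/2$.

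Fix $M$ such that $n_0:=\rho(\Sigma_M)\le(\kappa_r^{-1}+\eta)s$. The moment map has a continuous right inverse near $0$. Multiplying the weights by a constant, we obtain continuous functions $c_i(b),z_i(b)$ on $[-1,1]^s$ with
$$\sum_ic_i(b)z_i(b)^\alpha=\alpha!\,b_\alpha\qquad(|\alpha|\le M).$$
They are bounded by compactness. Put $b_\alpha=h^{M-|\alpha|}a_\alpha$, $w_i=h^{-M}c_i(b)$, and $x_i=hz_i(b)$. Taylor's formula gives the assertion. □

The count in Proposition 1, which serves here only as a tool, is related to the maximal Waring rank. The bound of Blekherman and Teitler (2015) on this rank corresponds to $(r+1)/2$ in place of $\kappa_r$. The value $2$ for $r=2$ was obtained over $\mathbb C$ by De Paris (2016).

### 3.2. Independence of derivatives

Fix $2\le r\le q$ and $M\ge1$. For $I\subset\{1,\dots,q\}$ with $r$ elements, let $A_I$ be the set of the $s$ multi-indices $\alpha\in\mathbb N_0^q$ supported in $I$ with $|\alpha|\le M$. Put
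$$J_{y,I}f:=(\partial^\alpha f(y))_{\alpha\in A_I}\in\mathbb R^s.$$
In this subsection, constants and the meaning of "large $K$" depend only on $q$ and $M$.

We need an elementary form of the lemma on the logarithmic derivative.

**Lemma 3.** *There is an absolute constant $C$ such that for every nonzero $g\in\mathcal T_K$, every $j$, and every $\Lambda>0$, the set where $|\partial_jg|>\Lambda|g|$ has measure at most $CK\Lambda^{-1/2}$.*

**Proof.** For almost all values of the other variables, $g$ has the form $ce^{-iKt}\prod_l(e^{it}-z_l)$ in $t=y_j$, with $c\ne0$ and at most $2K$ factors. Hence
$$|\partial_jg/g|^{1/2}\le K^{1/2}+\sum_l|e^{it}-z_l|^{-1/2}.$$
The integral of $|e^{it}-z|^{-1/2}$ over a period is bounded uniformly in $z\in\mathbb C$. Integrate and apply Chebyshev's inequality. □

The next proposition is the main step. If the derivatives are always nearly dependent on a space, then the space nearly satisfies a system of differential equations. We bound the number of approximate solutions by a quantitative version of the Riquier–Janet count of free Taylor coefficients.

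**Proposition 2.** *There is $C$ such that for all large $K$ and every subspace $W\subset\mathcal T_K$ with*
$$\dim W>CK^{r-1}(\log K)^{2q},$$
*there exist $y$ and $I$ for which the $s$-th singular value of $J_{y,I}|_W$ is at least $\exp(-CK/\log K)$.*

**Proof.** Put $\lambda(\alpha)=\sum_j(M+1)^{j-1}\alpha_j$ and $\bar\lambda=(M+1)^{q-1}$. Then $\lambda$ is injective on $\{|\alpha|\le M\}$, and $|\alpha|\le\lambda(\alpha)\le\bar\lambda|\alpha|$ for all $\alpha$. Set
$$D=\Big\lceil\frac K{\log^2K}\Big\rceil,\quad D'=4\bar\lambda D,\quad\Lambda=K^{4q+6},\quad H_0=K^2\Lambda,\quad\varepsilon=H_0^{-D'}.$$
For large $K$ we have $D'\le K$ and $\varepsilon\ge\exp(-CK/\log K)$. We assume that the $s$-th singular value is at most $\varepsilon$ for all $y$ and $I$, and we bound $\dim W$.

*Step 1: approximate differential equations.* Let $u=(u_1,\dots,u_w)$ be an orthonormal basis of $W$. Let $U_I(y)$ be the $s\times w$ matrix with rows $\partial^\alpha u(y)$, $\alpha\in A_I$, and put
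$$\Gamma_I=U_IU_I^T+\varepsilon^2\,\mathrm{Id}.$$
The entries of the matrices
$$\operatorname{adj}\Gamma_I\quad\text{and}\quad(\operatorname{adj}\Gamma_I)U_I\tag{4}$$
belong to $\mathcal T_{2sK}$, and there are $O(K^q)$ of them.

At every point, $\Gamma_I$ has an eigenvalue at most $2\varepsilon^2$. So some diagonal entry of $\Gamma_I^{-1}$ is at least $1/(2s\varepsilon^2)$. On the other hand,
$$\|\Gamma_I^{-1}U_I\|\le\sup_{t\ge0}\frac t{t^2+\varepsilon^2}=\frac1{2\varepsilon}.$$
Consequently, given $y$ and $I$, there is a row $(a_\alpha)_{\alpha\in A_I}$ of $\operatorname{adj}\Gamma_I$, nonzero at $y$, such that $R:=\sum_\alpha a_\alpha\partial^\alpha u$ satisfies
$$|R(y)|\le s\varepsilon\max_\alpha|a_\alpha(y)|.\tag{5}$$

*Step 2: base points.* Divide $\mathbb T^q$ into $m^q$ equal cubes, where $m=\lceil50qK/D\rceil=O(\log^2K)$. Apply Lemma 3 to all derivatives of order at most $K$ of the entries of (4), omitting those that vanish identically. The union of the exceptional sets has measure $O(K^{2q+1}\Lambda^{-1/2})=O(K^{-2})$, which is less than $m^{-q}$. So each cube contains a point $y$ such that
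$$|\partial^\nu g(y)|\le\Lambda^{|\nu|}|g(y)|\tag{6}$$
for all entries $g$ of (4) and all $|\nu|\le K$. Fix one such *base point* $y$ in each cube, and for each $I$ fix a row satisfying (5) there.

*Step 3: leading terms.* There is $H\in[H_0,H_0^2]$, depending on $y$, such that for every $I$ some $\beta_I\in A_I$ satisfies
$$|a_\alpha(y)|H^{\lambda(\alpha)}\le\frac1{4s}\,|a_{\beta_I}(y)|H^{\lambda(\beta_I)}\qquad(\alpha\in A_I\setminus\{\beta_I\}).\tag{7}$$
Indeed, two nonzero terms with different $\alpha$ are within a factor $4s$ of each other only when $\log H$ lies in an interval of length at most $2\log(4s)$. The number of such intervals is bounded, while $\log H_0\to\infty$.

Let $S_y$ be the set of $\alpha\in\mathbb N_0^q$ with $|\alpha|\le D'$ that dominate no $\beta_I$ coordinatewise. Such an $\alpha$ has at most $r-1$ coordinates of size $M$ or more. Hence
$$\operatorname{card}S_y\le CD^{r-1}.\tag{8}$$

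*Step 4: propagation of smallness.* Suppose that $f\in W$, $\|f\|_2=1$, and $\partial^\alpha f(y)=0$ for all $\alpha\in S_y$. Put
$$x_\alpha=|\partial^\alpha f(y)|H^{-\lambda(\alpha)},\qquad x^*=\sup_\alpha x_\alpha .$$
By (1) and $H\ge K^2$, the supremum is finite and
$$x_\alpha\le(2K+1)^{q/2}H^{-D'/2}\qquad(|\alpha|>D').\tag{9}$$

Every multi-index outside $S_y$ of order at most $D'$ has the form $\beta_I+\nu$ with $|\nu|\le K$. Write $f=\langle u,\xi\rangle$ with $|\xi|=1$, so that
$$\sum_{\alpha\in A_I}a_\alpha\partial^\alpha f=\langle R,\xi\rangle\quad\text{on }\mathbb T^q.$$
Apply $\partial^\nu$, evaluate at $y$, and divide by $|a_{\beta_I}(y)|H^{\lambda(\beta_I+\nu)}$. By (5)–(7), the right-hand side becomes at most $s\varepsilon$ in modulus. On the left, Leibniz's rule gives three kinds of terms.

- The term $a_{\beta_I}\partial^{\beta_I+\nu}f$ has modulus $x_{\beta_I+\nu}$.
- The other terms with undifferentiated coefficients total at most $x^*/4$, by (7).
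- By (6) and (7), the terms with differentiated coefficients total at most
$$sx^*\sum_{0\ne\nu'\le\nu}\binom\nu{\nu'}\Big(\frac\Lambda H\Big)^{|\nu'|}\le sx^*\big((1+K^{-2})^K-1\big)\le\frac{x^*}4 .$$

Thus $x_{\beta_I+\nu}\le x^*/2+s\varepsilon$. Together with (9) and $\varepsilon\le H^{-D'/2}$, this gives $x^*\le CK^{q/2}H^{-2\bar\lambda D}$. Therefore
$$|\partial^\alpha f(y)|\le H^{\bar\lambda D}x^*\le CK^{q/2-D}\qquad(|\alpha|\le D).$$
By Taylor's formula and (1), on the whole cube containing $y$,
$$|f|\le CK^{q/2-D}+(2K+1)^{q/2}\frac{(2\pi qK/m)^D}{D!}\le CK^{q/2}\Big(K^{-D}+\Big(\frac{2\pi e}{50}\Big)^D\Big)<\frac12$$
for large $K$.

Since $\|f\|_2=1$, this cannot happen in all the cubes. Hence the conditions $\partial^\alpha f(y)=0$, over all base points $y$ and all $\alpha\in S_y$, have only the zero solution in $W$. By (8),
$$\dim W\le Cm^qD^{r-1}\le CK^{r-1}(\log K)^{2q}.\qquad\square$$

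### 3.3. Cubature formulas and approximation

A linear functional on an $N$-dimensional space of functions is always a combination of $N$ point evaluations. The following theorem divides this number by $\kappa_r$, with no assumption on the structure of the space.

**Theorem 1.** *Let $2\le r\le q$ and $0<\eta<1$. There is $C=C(q,\eta)$ such that the following holds for all $K\ge C$. For every subspace $V\subset\mathcal T_K$ and every linear functional $L$ on $V$ with $|Lf|\le\|f\|_\infty$, there are $y_i\in\mathbb T^q$ and $w_i\in\mathbb R$ such that*
$$Lf=\sum_{i=1}^nw_if(y_i)\qquad(f\in V),$$
$$n\le(\kappa_r^{-1}+\eta)\dim V+CK^{r-1}(\log K)^{2q},\qquad\sum_i|w_i|\le e^{CK/\log K}.$$

**Proof.** Take $M,n_0,s$ from Proposition 1 with $\eta/2$. Let $N=\dim V\le(2K+1)^q$. Let $N_0$ and $\varepsilon$ denote the dimension threshold and the singular value bound in Proposition 2.

*Selection of points.* Put $W_0=V$. As long as $\dim W_{j-1}>N_0$, apply Proposition 2 to $W_{j-1}$. It gives a map $J_j=J_{t_j,I_j}$, and we let $W_j$ be its kernel in $W_{j-1}$. Each step lowers the dimension by exactly $s$, so the process stops after $m\le N/s$ steps.

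The map $T=(J_1,\dots,J_m):V\to\mathbb R^{ms}$ has kernel $W_m$. On $\bigoplus_j(W_{j-1}\ominus W_j)$ it is block triangular, so the product of its $ms$ nonzero singular values is at least $\varepsilon^{ms}$. By (1), each of them is at most $K^{O(1)}\le1/\varepsilon$. If $k$ of them are below $\theta:=\varepsilon^{4/\eta}$, then $\varepsilon^{ms}\le\theta^k\varepsilon^{-ms}$. Hence $k\le\eta N/2$.

Let $V_1$ be spanned by $W_m$ and these $k$ singular vectors. Its dimension $m'$ is at most $N_0+\eta N/2$. Choose $t'_1,\dots,t'_{m'}$ maximizing the modulus of the interpolation determinant of $V_1$. The Lagrange basis for these points is bounded by one.

For $f=f_0+f_1\in V$ with $f_1\in V_1$ and $f_0\perp V_1$, we now have
$$\|f_0\|_2\le\theta^{-1}|Tf|,\qquad\|f_1\|_\infty\le\sum_i|f(t_i')|+m'\|f_0\|_\infty .$$
Put $Ef=(Tf,f(t'_1),\dots,f(t'_{m'}))$. It follows that $\|f\|_\infty\le\beta|Ef|$ on $V$, with $1\le\beta\le e^{O(K/\log K)}$. By the Riesz representation on $E(V)$, there is a linear map $S:V^*\to\mathbb R^{ms+m'}$ with
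$$L'f=\langle SL',Ef\rangle,\qquad|SL'|\le\beta\|L'\|.$$
Here $V^*$ carries the norm dual to $\|\cdot\|_\infty$.

*Replacement of derivatives by clusters.* Let $\|L'\|\le2$, so that the entries of $SL'/(2\beta)$ lie in $[-1,1]$. Apply Proposition 1 to each of its first $m$ blocks, at the point $t_j$ and in the variables $I_j$. Keep the $m'$ point evaluations, and multiply everything by $2\beta$.

This gives a formula $Q(L')$ with $mn_0+m'$ nodes, depending continuously on $L'$. The moduli of its weights sum to $O(\beta Nh^{-M})$. By (1), as a functional on $V$ it satisfies
$$\|Q(L')-L'\|\le C\beta NK^{M+1}h\le1$$
for a suitable $h=e^{-O(K/\log K)}$.

The map $L'\mapsto L+L'-Q(L')$ therefore sends the ball of radius $2$ in $V^*$ continuously into itself. At a fixed point, which exists by Brouwer's theorem, $Q(L')=L$. The weights satisfy the required bound, and
$$mn_0+m'\le(\kappa_r^{-1}+\eta/2)N+\eta N/2+N_0.\qquad\square$$

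**Theorem 2.** *Let $G$ be an analytic dictionary satisfying $(H_r)$, and let $0<c<\kappa_r$. Then*
$$\delta_n\le\delta_n^*\le d_{\lfloor cn\rfloor}^{\,1-o(1)}\qquad(n\to\infty).$$
*The bound is achieved with output weights satisfying $\sum|w_i|\le d_{\lfloor cn\rfloor}^{-o(1)}$.*

**Proof.** Put $N=\lfloor cn\rfloor$ and $K=\lceil c_0^{-1}\log(C_0/d_N)\rceil$, so that $\|\Phi(y)-\Phi_K(y)\|\le d_N$ for all $y$. By (3), $K\to\infty$ and $N=d_N^{-o(1)}$. By $(H_r)$, we have $K^{r-1}(\log K)^{2q}=o(n)$.

Choose a subspace $\mathcal X_N$ of dimension at most $N$ with $\delta(G,\mathcal X_N)\le2d_N$. By Auerbach's lemma, there is a projection $\pi$ onto it of norm at most $N$. Then $\Psi:=\pi\Phi_K$ satisfies
$$\sup_y\|\Phi(y)-\Psi(y)\|\le3(N+1)d_N .$$
The coordinates of $\Psi$ in a basis of $\mathcal X_N$ span a space $V\subset\mathcal T_K$ of dimension at most $N$.

Consider a finite sum $f=\sum_ja_j\Phi(t_j)$ with $\sum|a_j|\le1$. Apply Theorem 1 to $Lv=\sum a_jv(t_j)$, with $\eta$ so small that $(\kappa_r^{-1}+\eta)c<1$. For large $n$ we obtain at most $n$ nodes with
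$$\sum_iw_i\Psi(y_i)=\sum_ja_j\Psi(t_j),\qquad\sum_i|w_i|\le e^{CK/\log K}=d_N^{-o(1)}.$$
The last bound is at most $e^n$, since $K=o(n)$. Finally,
$$\Big\|f-\sum_iw_i\Phi(y_i)\Big\|\le3(N+1)d_N\Big(1+\sum_i|w_i|\Big)\le d_N^{1-o(1)},$$
uniformly in $f$. Such functions $f$ are dense in $B_G$. □

## 4. Lower bounds on variable-basis errors

We use the theorem of Warren (1968): $m\ge k$ real polynomials of degree at most $\Delta$ in $k$ variables realize at most $(4e\Delta m/k)^k$ sign patterns in $\{-1,1\}^m$. Its application to lower bounds in approximation also goes back to that paper.

**Lemma 4.** *Let $0<\eta<1$ and $1\le k\le(1-\eta)N$. Let $F=(P_1,\dots,P_N)/Q$, where $P_i$ and $Q>0$ are polynomials on $\mathbb R^k$ of degree at most $\Delta\ge1$. Then some point of $[-1,1]^N$ has $\ell_\infty$-distance at least $\frac14(30\Delta)^{-1/\eta}$ from the range of $F$.*

**Proof.** Let $H=\lceil(30\Delta)^{1/\eta}\rceil$. Suppose that every point of $\{1/H,2/H,\dots,1\}^N$ is at distance less than $1/(2H)$ from the range. Then the $NH$ polynomials $HP_i-(j-\frac12)Q$, with $i\le N$ and $j\le H$, realize at least $H^N$ sign patterns. Since $(N/k)^k\le e^N$, Warren's theorem gives
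$$H^N\le(4e\Delta NH/k)^k\le(4e^2\Delta)^NH^{(1-\eta)N}.$$
This is impossible because $4e^2<30$. □

**Theorem 3.** *Let $G$ be an analytic dictionary with $q$ parameters and $\log(1/d_n)=O(n)$. For every $c>q+1$ there is $C$ such that, for all large $n$,*
$$\delta_n^*\ge n^{-C}d_{\lceil cn\rceil}.$$

**Proof.** We begin with a determinant argument of the type used by Mityagin and Henkin (1963). Let $D_k$ be the maximum of $|\det(\ell_i(g_j))_{i,j\le k}|$ over $g_j\in G$ and functionals $\ell_i$ of norm at most one. It is attained by norm compactness of $G$ and weak* compactness of the dual ball.

Given a maximizer, append an element of $G$ at distance at least $d_k$ from $\operatorname{span}\{g_j\}$. Also append a functional that vanishes on this span and realizes the distance. This shows that $D_{k+1}\ge d_kD_k>0$.

Put $N=\lceil cn\rceil$, take a maximizer for $D_{N+1}$, and write $\ell=(\ell_1,\dots,\ell_{N+1})$. By Cramer's rule, the entries of the inverse of its matrix are at most $D_N/D_{N+1}\le1/d_N$ in modulus. Hence
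$$\ell(B_G)\supset[-\tau,\tau]^{N+1},\qquad\tau:=d_N/(N+1)^2 .$$

Let $K=n^2$ and substitute $y=2\arctan t$ in each angular variable. Then $\tau^{-1}\ell\big(\sum_{i\le n}w_i\Phi_K(y_i)\big)$ becomes a map as in Lemma 4, with $(q+1)n$ variables and $\Delta\le2qnK+1$. The substitution has dense range. So some $f\in B_G$ satisfies
$$\Big\|f-\sum_{i\le n}w_i\Phi_K(y_i)\Big\|\ge\tau n^{-C}\qquad\text{for all }w_i,\ y_i .$$
If $\sum|w_i|\le e^n$, replacing $\Phi_K$ by $\Phi$ changes the sum by at most $C_0e^{n-c_0n^2}=o(\tau n^{-C})$. □

## 5. Comparisons with the Kolmogorov width

By (3), powers of $n$ are of the form $d_n^{-o(1)}$. Theorems 2 and 3 therefore give the following comparison.

**Corollary 1.** *Let $G$ be an analytic dictionary with $q\ge3$ parameters satisfying $(H_q)$. For every $0<\eta<1$ and all large $n$,*
$$d_{\lceil(q+1+\eta)n\rceil}^{\,1+\eta}\ \le\ \delta_n^*\ \le\ d_{\lfloor(q+1-\eta)n\rfloor}^{\,1-\eta}.$$
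*In particular, if $\log(1/d_n)\sim an^\gamma(\log n)^b$ with $a>0$, then $\delta_n^*=d_n^{(q+1)^\gamma+o(1)}$.*

Gnecco et al. (2011) asked when $\delta_n<d_n$. Already the weakest of our conditions, $(H_2)$, forces the ratio $d_n/\delta_n$ to exceed every power of $n$ along a subsequence.

**Corollary 2.** *Let $G$ be an analytic dictionary with $q$ parameters satisfying $(H_r)$, and let $1<\tau<\kappa_r^{1/q}$. Then $\delta_n\le d_n^\tau$ for infinitely many $n$.*

**Proof.** Choose $\tau'>\tau$ and $c<\kappa_r$ with $\tau'<c^{1/q}$, and put $a_n=\log(1/d_n)$. If the assertion fails, Theorem 2 gives $a_{\lfloor cn\rfloor}\le\tau'a_n$ for all large $n$. Iterate $n_{j+1}=\lfloor cn_j\rfloor$ from a large initial value. Then $n_j\asymp c^j$ and $a_{n_j}=O(\tau'^j)=o(n_j^{1/q})$, contrary to (3). □

## 6. Examples

Here $\Omega\subset\mathbb R^d$ is a compact box with nonempty interior, and $\mathcal X=\mathcal L^p(\Omega)$ with $1\le p\le\infty$. Constants $C$ are independent of $k$ and may change from line to line. We use two standard facts.

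First, if $\dim E>\dim\mathcal X_n$, then the subspace $E$ contains a unit vector at distance one from $\mathcal X_n$ (Pinkus, 1985, Chapter II).

Second, for a fixed cube $Q$ and a polynomial $P=\sum b_\alpha x^\alpha$ of degree at most $k\ge1$, expansion in Legendre polynomials gives
$$\sum|b_\alpha|\le C^k\|P\|_{\mathcal L^1(Q)}.\tag{10}$$

### 6.1. Example 1: kernel models

Let $d\ge2$, and let $\psi(x)=\int e^{i\langle\xi,x\rangle}d\mu(\xi)$ be real-valued and real-analytic on $\mathbb R^d$. Assume that the finite positive measure $\mu$ dominates a positive multiple of Lebesgue measure on some cube. Gaussians and the inverse multiquadrics $(1+|x|^2)^{-\beta}$, $\beta>0$, are of this kind. We show that
$$G=\{\psi(\cdot-y)\mid y\in\Omega\}$$
satisfies $(H_d)$.

Take a grid $x_j=x_0+hj$ in $\Omega$, with $j\in\{0,\dots,k-1\}^d$ and $h\asymp1/k$. For $\sum|w_j|=1$, put $g=\sum w_j\psi(\cdot-x_j)$ and $P(\theta)=\sum w_je^{i\langle j,\theta\rangle}$. Then
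$$\sum_jw_jg(x_j)=\int|P(h\xi)|^2d\mu(\xi).$$
Lagrange interpolation in the variables $e^{i\theta_l}$, at nodes with spacing of order $k^{-2}$, shows that $\max|P|\ge k^{-Ck}$ on any cube with side of order $1/k$. Since $P$ is $Ck$-Lipschitz, the integral is at least $k^{-Ck}$.

Hence $|g(x_j)|\ge k^{-Ck}$ for some $j$. As $g$ is $C$-Lipschitz on $\Omega$, also $\|g\|\ge k^{-Ck}$. Thus $B_G$ contains a $k^d$-dimensional ball of radius $k^{-Ck}$, and
$$\log(1/d_n)=O(n^{1/d}\log n).\tag{11}$$

For $d\ge3$, Corollary 1 applies: a unit with a free center is worth exactly $d+1$ linear dimensions. Enlarging the dictionary preserves (11). So Theorem 2, with $r=d$, also covers these units when their widths vary in a compact interval of $(0,\infty)$.

### 6.2. Example 2: perceptrons

Let $d\ge2$, $R>0$, and
$$G=\{\sigma(\langle v,\cdot\rangle+b)\mid(v,b)\in[-R,R]^{d+1}\}.$$
Assume that $\sigma$ is real-analytic on $\mathbb R$ and that $|\sigma^{(j)}(0)|\ge j^{-Cj}$ for all large $j$ of one parity. This holds for the hyperbolic tangent, the logistic sigmoid, the arctangent, softplus, and the sine. We verify (11) using only the units with $b=0$.

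For $v$ in a small fixed cube about $0$ and $x\in\Omega$, the Taylor polynomial of $\sigma$ of degree $k^2$ approximates $\sigma(\langle v,x\rangle)$ within $C2^{-k^2}$. Let $|\alpha|\le k$. By Markov's inequality and duality, the functional $P\mapsto\partial^\alpha P(0)$ on polynomials of degree at most $k^2$ is a combination of evaluations in this cube, with total weight at most $k^{Ck}$. Applied in the variable $v$ to the Taylor polynomial, it gives $\sigma^{(|\alpha|)}(0)x^\alpha$.

So for each $\alpha$ with $k/2\le|\alpha|\le k$ and $|\alpha|$ of the appropriate parity, $x^\alpha$ lies within $k^{Ck}2^{-k^2}$ of $k^{Ck}B_G$. The number of these monomials is of order $k^d$. If $n$ is smaller than this number, the two standard facts give
$$1\le C^kk^{Ck}\big(d_n+2^{-k^2}\big),$$
and (11) follows.

For $d\ge3$, a perceptron is therefore worth at least $d+1$ and at most $d+2$ linear dimensions, in the sense of Theorems 2 and 3. Without the bias it is worth exactly $d+1$. For $d=2$ it is worth at least $2$.

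### 6.3. Example 3: exact rates for Gaussians

The last example needs no restriction on the output weights.

**Theorem 4.** *Let $d\ge1$ and $a>0$, let $Y\subset\mathbb R^d$ be a compact box with nonempty interior, and let $G=\{e^{-a|\cdot-y|^2}\mid y\in Y\}$. Then*
$$\log\frac1{d_n}\sim\frac{(d!\,n)^{1/d}}d\log n,\qquad\log\frac1{\delta_n}\sim\frac{(d!\,\kappa_d\,n)^{1/d}}d\log n.$$

**Proof.** Put $N_k=\binom{k+d}d\sim k^d/d!$. Truncating the series of $e^{2a\langle x,y\rangle}$ gives
$$d_{N_k}\le C^kk^{-k}.\tag{12}$$

For the lower bounds, choose $x_0+[0,2b]^d\subset\Omega$ and put $h=b/k$. With forward differences $\Delta_h^\alpha$, define
$$m_\alpha(f)=(2ah)^{-|\alpha|}\int_{x_0+[0,b]^d}\Delta_h^\alpha\big(e^{a|\cdot|^2}f\big)(x)\,dx\qquad(|\alpha|\le k).$$
These functionals have norms at most $C^kk^k$, and
$$m_\alpha\big(e^{-a|\cdot-y|^2}\big)=\omega(y)\zeta(y)^\alpha,\qquad\zeta_j(y)=\frac{e^{2ahy_j}-1}{2ah}.$$
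Here $\omega$ is positive, continuous, and independent of $k$. For large $k$, the box $\zeta(Y)$ contains a fixed cube and lies in a fixed half-space $\{z_1<\beta\}$. By (10) and separation of convex sets, the map $m=(m_\alpha)$ satisfies
$$m(B_G)\supset[-C^{-k},C^{-k}]^{N_k}.\tag{13}$$
We draw three conclusions.

(i) *If $n<N_k$, then $d_n\ge C^{-k}k^{-k}$.* Indeed, the cube in (13) has a point at $\ell_\infty$-distance at least $C^{-k}$ from any given proper subspace. With (12), this proves the first formula.

(ii) *If $\eta>0$ is fixed and $(d+1)n\le(1-\eta)N_k$, then $\delta_n\ge C^{-k}k^{-k}$.* The set $m(\operatorname{span}_nG)$ lies in the range of a polynomial map of degree $k+1$ in $(d+1)n$ variables. So Lemma 4 applies.

(iii) *If $k=2j+1$ and $n<2N_j$, then $\delta_n\ge C^{-k}k^{-k}$.* Let $Q$ be a fixed cube in $\{z_1\ge\beta+1\}$. By (13), there are $\tau\ge C^{-k}$ and $f\in B_G$ with $m_\alpha(f)=\tau\int_Qz^\alpha dz$ for all $|\alpha|\le k$.

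For $g\in\operatorname{span}_nG$, the vector $m(g)$ consists of the moments of a signed measure $\nu$ with at most $n$ atoms in $\{z_1<\beta\}$. The atoms of one of the two signs number fewer than $N_j$. Choose a polynomial $P$ of degree at most $j$ that vanishes at them and satisfies $\int_QP^2=1$. Put $F=P^2$ if these are the positive atoms, and $F=(z_1-\beta)P^2$ otherwise. In both cases
$$\int F\,d\nu\le0,\qquad\int_QF\ge1.$$
By (10), the moduli of the coefficients of $F$ sum to at most $C^k$. Hence $\tau\le C^kk^k\|f-g\|$, which proves (iii).

Since $2N_j\sim2^{1-d}N_k$, statements (ii) and (iii) give the required lower bound on $\delta_n$.

For $d\ge2$, the upper bound follows from the first formula and Theorem 2 with $r=d$. For $d=1$, it follows from the general inequality $\delta_n\le2d_n$. To prove this inequality, write $f=\sum a_jg_j$ with $\sum|a_j|\le1$, and let $v_j$ be best approximations of $g_j$ from an $n$-dimensional space. By Carathéodory's elimination, $\sum a_jv_j=\sum a'_jv_j$ with at most $n$ nonzero coefficients and $\sum|a'_j|\le1$. Then $\|f-\sum a'_jg_j\|\le2\max\|g_j-v_j\|$. □

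With $d=r$, Theorem 4 shows that $\kappa_r$ cannot be increased in Theorem 2. With $d=r-1$, it shows that the threshold $1/(r-1)$ in $(H_r)$ cannot be increased, because $\kappa_{r-1}<\kappa_r$.

## 7. Discussion

For analytic units with $q\ge3$ parameters satisfying $(H_q)$, adjusting the inner parameters reduces model complexity by the factor $q+1$ relative to the best linear model. The factor does not depend on the norm, on the form of the unit, or on the structure of the optimal linear space. The same result limits the advantage of these networks: when adjustable parameters are counted instead of units, the two models are asymptotically equally efficient on the variation ball. Example 3 shows that the parameter count can overstate the gain for one or two inner parameters.

The results are asymptotic in $n$ for a fixed dictionary. They do not give useful thresholds for $n$ when $q$ is large, nor a training algorithm. The general lower bound assumes output weights of total size at most $e^n$; we removed this restriction only for Gaussians.

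Two cases are not settled exactly. For perceptrons with free biases in $d\ge3$ variables, the factor lies between $d+1$ and $d+2$. For general units with two parameters satisfying $(H_2)$, it lies between $2$ and $3$.
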